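\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\alg}{\textsc{wiggins}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Wiggins in Circles: Exact Convergence Thresholds\\ for Computing Probing Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textit{``Everything comes in circles.''}
\begin{flushright}
[Sherlock Holmes in \emph{The Valley of Fear}]
\end{flushright}

\begin{abstract}
An observer probes $c$ random nodes of a network per time step, looking for items whose value decays by a factor $\theta$ per step. The \alg{} algorithm of Mahmoody, Riondato, and Upfal optimizes the probing distribution by repeatedly multiplying the probability of each node by its marginal value. We raise the multiplier to a power $\eta$ and ask how the number of probes limits $\eta$.

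There are two different thresholds. The iteration converges on every instance from every positive start if and only if $\eta\le 1/c$. It converges on every instance from all positive starts near the optimum if and only if $\eta\le 2/(c+1)$. Between these values the optimum always attracts, yet we construct periodic orbits. We also determine the local threshold for each fixed $\theta$, through a variance inequality which shows that no network is less stable than the worst one with two nodes. The original algorithm, with $\eta=1$, always converges for $c=1$, loses local stability at $\theta=4/5$ for $c=2$, and for every $c\ge3$ and every $\theta$ can approach the \emph{worst} schedule at every other iteration.
\end{abstract}

\section{Introduction}
News, rumors, and failures typically reach many nodes of a network, and an observer needs to see only one copy, provided that it does so early. Mahmoody, Riondato, and Upfal~\cite{MRU} modeled this task as the minimization of a convex function over distributions on the nodes. Their algorithm, \alg, is a multiplicative update that makes one pass over the data per iteration and has no step size to tune. They report fast convergence in experiments with $c=1,3,5$ probes per step, and note that they have no proof that it always converges.

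The update has the same form for every $c$, although the objective becomes more curved as $c$ grows. This suggests a quantitative question: \emph{how long a step can an observer with $c$ probes afford?} We measure the step by an exponent $\eta$ on the multiplier, which does not affect the work per iteration.

\paragraph*{Contributions}
\begin{itemize}
\item We show that the largest exponent that converges on all instances is exactly $1/c$. Up to this value the cost never increases and the schedules converge to an optimal one, even if the optimum is not unique or lies on the boundary.
\item For each decay rate $\theta$ we give an explicit threshold $2/\Lambda(\theta,c)$ for convergence from near the optimum. Its infimum over $\theta$ is $2/(c+1)$. The proof reduces arbitrary overlapping sets to two nodes with no loss in the constant.
\item For every $\eta$ with $1/c<\eta\le 2/(c+1)$ we construct a periodic orbit. Local analysis therefore overestimates the safe exponent by a factor that tends to $2$ as $c$ grows.
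\item We show that \alg{} itself can diverge. For $c\ge 3$ it does so on two disjoint stars, under the cascade model used in the experiments of~\cite{MRU}.
\end{itemize}

\para{Paper Organization} Sect.~\ref{sec:def} fixes the notation and Sect.~\ref{sec:rel} reviews earlier work. The thresholds are proved in Sect.~\ref{sec:main} and applied to the original algorithm in Sect.~\ref{sec:orig}. Sect.~\ref{sec:concl} lists what remains open.

\section{Problem Definition}\label{sec:def}
A \emph{generating process} on $V=[n]$ consists of a family $\F$ of nonempty subsets of $V$ and rates $\pi(S)\in(0,1]$. A \emph{schedule} is a distribution $p$ on $V$. It is \emph{positive} if all $p_i>0$. For $\theta\in(0,1)$ and an integer $c\ge1$, the long-run novelty of the undetected items is~\cite[Lemma~1]{MRU}\footnote{The formula corresponds to $c$ independent draws from $p$ per step. It is the function that \alg{} is designed to minimize, and we take it as the definition of the cost.}
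\[
\cost(p)=\sum_{S\in\F}\pi(S)f(p(S)),\qquad f(x)=\frac1{1-\theta(1-x)^c}.
\]
Let $\opt$ be its minimum. Throughout, $z$ stands for $1-x$. The function $f$ is smooth on $[0,1]$, and $f''>0$ on $[0,1)$. The \emph{marginal value} of node $i$ is
\[
W_i(p)=\sum_{S\ni i}\pi(S)\,w(p(S)),\qquad w(x)=-f'(x)=\frac{\theta c z^{c-1}}{(1-\theta z^c)^2}.
\]
By convexity, $p$ is optimal if and only if it is supported on nodes that maximize $W_i(p)$.

We exclude two trivial situations: a node that lies in every set (always probing it is optimal), and a node whose $W_i$ vanishes identically (it can be deleted). The symbols $\E$, $\Var$, and $\Cov$ refer to a node drawn from $p$.

\para{The iteration} For $\eta>0$ we iterate the map
\begin{equation}\label{eq:it}
p_i^+=\frac{p_i\,W_i(p)^\eta}{\E[W^\eta]},
\end{equation}
and write $p^{(t)}$ for the $t$-th iterate. The map preserves positivity and does not change if all rates are scaled by a common factor. \alg{} is the case $\eta=1$, started at the uniform schedule.

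\para{Safe exponents} We call $\eta$ \emph{globally safe} for $(\theta,c)$ if, for every process and every positive start, the iterates converge to an optimal schedule. We call it \emph{locally safe} if for every process there is an $\varepsilon>0$ such that this happens for all positive starts of cost at most $\opt+\varepsilon$. Our problem is to determine the safe exponents.

\section{Related Work}\label{sec:rel}
\emph{Probing schedules} without decay were studied by Cohen et al.~\cite{CHK} and by Mahmoody, Kornaropoulos, and Upfal~\cite{MKU}. We know of no convergence analysis of \alg{} beyond~\cite{MRU}.

In \emph{optimal design}, update~\eqref{eq:it} is the multiplicative algorithm of Silvey, Titterington, and Torsney~\cite{STT}. The closest result to ours is due to Yu~\cite{Yu}, who proves descent for $\eta\le1$ when the loss is increasing and concave in the inverse information matrix. For $c=1$ our cost is a weighted A-criterion with diagonal matrices, so descent in that case is a special case of his theorem. We borrow his idea of linearizing a concave function, which we apply to a power of the odds of missing a set. Our Lemma~\ref{lem:limit} parallels his convergence theorem. Chu and Li~\cite{CL} recently obtained safe exponents and rates for log-homogeneous objectives. Their theorem does not apply to our cost, which is not homogeneous.

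\emph{Local stability} of multiplicative updates with an exponent was analyzed by Iusem~\cite{Iu} for the EM algorithm and by Badeau, Bertin, and Vincent~\cite{BBV} for matrix factorization. Cycles of multiplicative weights with large steps are known in congestion games~\cite{PPP}, and our two-node examples are of that kind. The orbits of Sect.~\ref{sec:cycle} need a different mechanism, since they occur at exponents that are locally safe on all processes. To build them we pass to a max-plus limit, a device known as ultradiscretization~\cite{TTMS}. The use of relative entropy to prove convergence of iterates goes back to Csisz\'ar and Tusn\'ady~\cite{CT}.

\section{The Convergence Thresholds}\label{sec:main}
This section proves our main result.

\begin{theorem}\label{thm:main}
Let $c\ge1$ and $\eta>0$. Then:
\begin{enumerate}
\item $\eta$ is globally safe for every $\theta\in(0,1)$ if and only if $\eta\le1/c$; and
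\item $\eta$ is locally safe for every $\theta\in(0,1)$ if and only if $\eta\le2/(c+1)$.
\end{enumerate}
\end{theorem}

We first bound the curvature of the cost and derive the local threshold. We then prove global convergence for $\eta\le1/c$, and finally construct the periodic orbits.

\subsection{Curvature of the Cost}
Define
\begin{gather*}
R(x)=\frac{2c\theta xz^{c-1}}{1-\theta z^c},\qquad
\lambda(x)=(c-1)x+zR(x),\\
\Lambda=\Lambda(\theta,c)=\max_{0\le x\le1}\,[\lambda(x)+\lambda(1-x)].
\end{gather*}
Differentiating $\ln w$ shows that $\lambda(x)=xzf''(x)/w(x)$ on $(0,1)$. There we also have, by the AM--GM inequality,
\begin{equation}\label{eq:R}
0<R(x)<\frac{2cz^{c-1}}{1+z+\dots+z^{c-1}}\le 2z^{(c-1)/2}.
\end{equation}
The fraction is the limit of $R(x)$ as $\theta\to1$, and it tends to $2$ as $x\to0$. Since $\lambda(x)+\lambda(z)=c-1+zR(x)+xR(z)$, we get
\begin{equation}\label{eq:Lam}
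c-1<\Lambda(\theta,c)<c+1,\qquad \lim_{\theta\to1}\Lambda(\theta,c)=c+1.
\end{equation}
The definition of $\Lambda$ involves only two complementary sets, but it governs every process.

\begin{theorem}\label{thm:curv}
For every process, every positive schedule $p$, and every $u\in\mathbb{R}^V$,
\[
\sum_{S\in\F}\pi(S)f''(p(S))\Cov(u,\one_S)^2\le\Lambda\cdot\max_iW_i(p)\cdot\Var(u).
\]
\end{theorem}

The proof rests on an inequality for \emph{fractional partitions}, that is, weights $m_S\ge0$ on the nonempty proper subsets of $V$ with $\sum_Sm_S\one_S\equiv1$. Suppose that $\E u=0$ and $\E u^2=1$. Write $x_S=p(S)$ and $z_S=1-x_S$, and let $\rho_S=\E[u\one_S]/\sqrt{x_Sz_S}$ be the correlation of $u$ with $\one_S$. Call a function $\varphi\ge 0$ on $(0,1)$ \emph{admissible} if
\[
\sum_Sm_S\,\varphi(x_S)\,\rho_S^2\le1
\]
for all such $p$, $u$, and $m$. The function $x$ is admissible because $\sum_S m_Sx_S=1$. The function $z$ is admissible because $z_S\rho_S^2\le\E[u^2\one_S]$.

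\begin{lemma}\label{lem:pair}
Let $H:(0,1)\to[0,\infty)$ satisfy
\begin{equation}\label{eq:pair}
\min\{x,1-y\}H(x)+\min\{y,1-x\}H(y)\le1\qquad\text{for all }x,y.
\end{equation}
Then $xH(x)$ is admissible.
\end{lemma}
\begin{proof}
Put $H_S=H(x_S)$, $b_S=\E[u\one_S]/z_S$, and $v=\sum_Sm_SH_Sb_S\one_S$. The sum to be bounded is
\[
Q=\sum_Sm_SH_Sb_S^2z_S=\E[uv]\le\sqrt{\Var(v)},
\]
so it is enough to show that $\Var(v)\le Q$. Since $\sum_Tm_T\Cov(\one_S,\one_T)=0$ for every $S$,
\[
\Var(v)=-\frac12\sum_{S,T}m_Sm_T\Cov(\one_S,\one_T)\,(H_Sb_S-H_Tb_T)^2.
\]
For a pair $S,T$ let $A=p(S\setminus T)$ and $B=p(T\setminus S)$. Then
\[
-\Cov(\one_S,\one_T)=AB-p(S\cap T)(1-p(S\cup T))\le AB,
\]
and $AH_S+BH_T\le1$ by~\eqref{eq:pair}. By the Cauchy--Schwarz inequality,
\[
AB(H_Sb_S-H_Tb_T)^2\le(AH_S+BH_T)(BH_Sb_S^2+AH_Tb_T^2)\le BH_Sb_S^2+AH_Tb_T^2.
\]
Hence $\Var(v)\le\sum_Sm_SH_Sb_S^2\sum_Tm_T\,p(T\setminus S)=Q$.
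\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:curv}]
We may assume that $\E u=0$ and $\E u^2=1$. The set $V$ contributes nothing. For the other sets let $m_S=\pi(S)w(x_S)/\max_iW_i$, and add weight to singletons until $m$ is a fractional partition. It suffices to show that $\sum_Sm_S\lambda(x_S)\rho_S^2\le\Lambda$.

For $c=1$, the inequality $(x+(1-\theta)z)((1-\theta)x+z)\ge(2-\theta)^2xz$ gives
\[
\lambda(x)=\frac{2\theta xz}{x+(1-\theta)z}\le\frac{2\theta}{(2-\theta)^2}\bigl((1-\theta)x+z\bigr).
\]
As $x$ and $z$ are admissible, the sum is at most $2\theta/(2-\theta)=2\lambda(1/2)\le\Lambda$.

For $c\ge2$, let $g(x)=(R(x)-R(z))/(c-1)$ and $H(x)=1+zg(x)$. Then
\[
\lambda(x)=\bigl(zR(x)+xR(z)\bigr)z+(c-1)xH(x)\le(\Lambda-c+1)z+(c-1)xH(x),
\]
so it remains to verify the hypotheses of Lemma~\ref{lem:pair}. We claim that
\begin{equation}\label{eq:g}
(z-x)g(x)\ge0\qquad\text{and}\qquad |xz\,g'(x)|\le1.
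\end{equation}
The first inequality holds because $R(x)/(xz)=2c\theta z^{c-2}/(1-\theta z^c)$ increases with $z$. The second follows once we show $|xzR'|\le(c-1)/2$. Differentiation gives
\[
xzR'=zR(1-R/2)-(c-1)xR.
\]
The first term lies in $[0,1/2]$, which yields the upper bound. For $c\ge3$, \eqref{eq:R} gives $xR\le2xz\le1/2$, which yields the lower bound. For $c=2$, the expression $-xzR'=(x-z)R+zR^2/2$ is convex in $R\in[0,4z/(1+z)]$. Its values at the endpoints are $0$ and $4xz/(1+z)^2$, and the latter is at most $1/2$ because $(3z-1)^2\ge0$. This proves~\eqref{eq:g}.

The function $\varphi(x)=xH(x)$ has derivative $1+(z-x)g+xzg'\ge0$, tends to $0$ at $0$, and satisfies $\varphi(x)+\varphi(1-x)=1$. Thus $H\ge0$, and~\eqref{eq:pair} holds when $x+y\le1$. When $x+y>1$, the left side of~\eqref{eq:pair} equals
\[
2-x-y+(1-x)(1-y)\bigl(g(x)-g(1-y)\bigr).
\]
This is at most $1$, since $g'\le1/((1-x)(1-y))$ on $[1-y,x]$.
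\end{proof}

\subsection{The Local Threshold}
\begin{theorem}\label{thm:local}
If $\eta\Lambda(\theta,c)<2$, then $\eta$ is locally safe for $(\theta,c)$, and from positive starts near the optimum $\cost(p^{(t)})-\opt=o(1/t)$. If $\eta\Lambda(\theta,c)>2$, then local safety fails on a process with two nodes.
\end{theorem}

The following lemma, valid for every $\eta>0$, rules out stalling at a suboptimal face of the simplex.

\begin{lemma}\label{lem:limit}
If $p^{(0)}$ is positive and $p^{(t+1)}(S)-p^{(t)}(S)\to0$ for all $S\in\F$, then $\cost(p^{(t)})\to\opt$.
\end{lemma}
\begin{proof}
We have
\[
\sum_S\pi(S)w(p(S))\bigl(p^+(S)-p(S)\bigr)=\Cov(W,W^\eta)/\E[W^\eta].
\]
Since $W$ is bounded, $\Cov(W,W^\eta)\to0$ along the orbit. So at each limit point $W$ is constant on the support, and that point minimizes the cost on its face. As $f$ is strictly convex, the face determines the vector $(p(S))_{S\in\F}$. Along the orbit these vectors thus have finitely many limit points and vanishing increments, so they converge.

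Consequently $W$ has a limit $W^\infty$, and $\E W=\sum_S\pi(S)w(p(S))p(S)$ has a limit $Z$. On the support of every limit point $W^\infty=Z$, so $\E[W^\eta]\to Z^\eta$. If $W_i^\infty>Z$ for some $i$, then $p_i^{(t)}$ would eventually grow geometrically, which is impossible. Hence all limit points are optimal.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:local}]
Assume $\eta\Lambda<2$. All optimal schedules have the same masses $p(S)$, and so the same marginal values $W^*$. Let $Z=\max_iW_i^*$ and $I=\{i:W_i^*=Z\}$. We have $Z>0$ because no node lies in every set. For positive $p$ put
\[
K=\E[W^\eta]^{1/\eta},\qquad v=W/K-1,\qquad u=(1+v)^\eta-1,\qquad\chi^2=\E u^2.
\]
Then $p^+=(1+u)p$ and $\E u=0$. Split $u=u'+u''$, with $u'=u\one_I$.

As $\cost(p)\to\opt$, compactness gives $W\to W^*$, $p(V\setminus I)\to0$, and $K\to Z$. So $u'\to0$, eventually $-1\le u''\le0$, and $\chi\to 0$. Since $p^+(S)-p(S)=\Cov(u,\one_S)$, Taylor's formula gives
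\[
\cost(p)-\cost(p^+)=K\,\E[uv]-\frac12\sum_S\pi(S)f''(p(S))\Cov(u,\one_S)^2+O(\chi^3).
\]
On $I$ we have $uv=(1/\eta+o(1))u^2$, and off $I$ we have $uv\ge\min\{1,1/\eta\}u^2$. Moreover $|\Cov(u'',\one_S)|\le\sqrt{p(V\setminus I)}\,\chi=o(\chi)$. Applying Thm.~\ref{thm:curv} to $u'$, we obtain
\[
\cost(p)-\cost(p^+)\ge Z\Bigl(\frac1\eta-\frac\Lambda2\Bigr)\E[u'^2]+Z\min\Bigl\{1,\frac1\eta\Bigr\}\E[u''^2]-o(\chi^2).
\]
This is at least a positive constant times $\chi^2$ on a sublevel set $\{\cost\le\opt+\varepsilon\}$. An orbit that starts in this set stays there and has $\sum_t\chi_t^2<\infty$. By Lemma~\ref{lem:limit} its cost tends to $\opt$.

Let $\bar p$ be a limit point of the orbit and $D_t=\sum_i\bar p_i\ln(\bar p_i/p_i^{(t)})$. Suppose that $t$ is large and that $D_t$ is small enough to force $\bar p\le2p$, where $p=p^{(t)}$. Since $\bar p$ is supported on $I$,
\[
\frac{D_t-D_{t+1}}\eta=\sum_i\bar p_i\ln(1+v_i)\ge\sum_i(\bar p_i-p_i)v_i+\E v-2\,\E v^2.
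\]
By convexity the first term on the right is at least $(\cost(p)-\opt)/K$. The other two are $O(\chi_t^2)$, because $v=u/\eta+O(u^2)$ and $\E u=0$. In particular $D_{t+1}\le D_t+O(\chi_t^2)$ whenever $t$ is large and $D_t$ is small. As $\liminf D_t=0$ and $\sum\chi_t^2<\infty$, we get $D_t\to0$, that is, $p^{(t)}\to\bar p$. Summing the displayed inequality shows that the gaps $\cost(p^{(t)})-\opt$ are summable. They are nonincreasing, so they are $o(1/t)$.

Now assume $\eta\Lambda>2$, and let $\F=\{\{1\},\{2\}\}$. In terms of $x=p_1$ and $y=\ln(x/z)$ the iteration is
\begin{equation}\label{eq:two}
y^+=\psi(y)=y+\eta\ln\frac{\pi(\{1\})\,w(x)}{\pi(\{2\})\,w(z)},\qquad
\psi'(y)=1-\eta\bigl(\lambda(x)+\lambda(z)\bigr).
\end{equation}
Choose $y^*$ with $\psi'(y^*)<-1$, and choose the rates so that $\psi(y^*)=y^*$. Then $y^*$ is the unique optimum. It is repelling, so an orbit can converge to it only by landing on it. Since $\psi$ is analytic and nonconstant, only countably many starts do so.
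\end{proof}

\subsection{Global Convergence}
\begin{theorem}\label{thm:global}
If $\eta\le1/c$, then $\cost(p^+)\le\cost(p)$ for every positive $p$, and $\eta$ is globally safe for every $\theta$.
\end{theorem}
\begin{proof}
Let $\tau=(z/x)^{1/\eta}$, and define $\Psi$ on $(0,\infty)$ by $\Psi(\tau)=f(x)$. Then $\Psi'(\tau)=\eta\,w(x)xz/\tau>0$. Using $R<2$,
\[
xz\,\frac{d}{dx}\ln\Psi'(\tau)=\frac1\eta+z-x-\lambda(x)>\frac1\eta-cx-z\ge0.
\]
As $\tau$ decreases with $x$, this means $\Psi''<0$. Let $\tau_S$ and $\tau_S^+$ correspond to $p(S)$ and $p^+(S)$, and let $B_S\ge0$ be the amount by which the tangent to $\Psi$ at $\tau_S$ exceeds $\Psi$ at $\tau_S^+$. Then
\begin{equation}\label{eq:tan}
\cost(p^+)-\cost(p)=\eta\sum_{S\ne V}\pi(S)w(x_S)\,x_Sz_S\Bigl(\frac{\tau_S^+}{\tau_S}-1\Bigr)-\sum_{S\ne V}\pi(S)B_S.
\end{equation}
Since $\eta\le1$, the power mean inequality gives
\[
\frac{\tau_S^+}{\tau_S}=\Bigl(\frac{\E[W^\eta\mid V\setminus S]}{\E[W^\eta\mid S]}\Bigr)^{1/\eta}\le\E[W\mid V\setminus S]\;\E[W^{-1}\mid S].
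\]
Therefore
\[
x_Sz_S\Bigl(\frac{\tau_S^+}{\tau_S}-1\Bigr)\le\sum_{i\in S,\,j\notin S}p_ip_j\Bigl(\frac{W_j}{W_i}-1\Bigr)\le\sum_{i\in S,\,j\in V}p_ip_j\Bigl(\frac{W_j}{W_i}-1\Bigr),
\]
where the second step uses $W_j/W_i+W_i/W_j\ge2$. For the same reason the last sum is nonnegative when $S=V$. Multiplying by $\pi(S)w(x_S)$ and summing over $\F$, we find that the first sum in~\eqref{eq:tan} is at most $\sum_{i,j}p_ip_j(W_j-W_i)=0$.

So the cost does not increase, and $B_S\to0$ along every orbit. Now $B_S$ is the integral of $|\Psi''(\sigma)|\,|\tau_S^+-\sigma|$ between $\tau_S$ and $\tau_S^+$. If $|p^+(S)-p(S)|\ge\varepsilon$, the middle third of the interval between these masses lies in $[\varepsilon/3,1-\varepsilon/3]$, and its contribution to $B_S$ is at least a positive constant independent of $p$. Thus Lemma~\ref{lem:limit} applies and the cost tends to $\opt$. Since $\eta\Lambda<(c+1)/c\le2$, Thm.~\ref{thm:local} completes the proof.
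\end{proof}

\subsection{Periodic Orbits Between the Thresholds}\label{sec:cycle}
\begin{theorem}\label{thm:cycle}
Let $c\ge2$ and $1/c<\eta\le2/(c+1)$. For every $\theta$ close enough to $1$ there is a process on which~\eqref{eq:it} has a nonconstant periodic orbit of positive schedules.
\end{theorem}

The idea is as follows. Let $r$ be large, and measure cost in suitable units. A neglected set of cost $r^s$ multiplies the mass of its members by $r^{\eta s}$ in one step, and the resulting excess can cost about $r^{\eta sc}$. When $\eta c>1$ this is a gain. We spend the gain on driving the schedule out of a second set, which then repeats the process.

\para{Constants} Put $h=c-1$, $\alpha=\eta h$, and $Y=2c+1$. Choose, in this order:
\begin{itemize}
\item $s$ with $\max\{1/\eta,\,c-1/2\}<s<c$, and let $\ell=(s-1)/2-c\in(-c,-3/2)$;
\item an integer $J$ such that $\epsilon=(c+1)/J$ satisfies $(c+5)\epsilon\le c-s$, so that $\epsilon\le1/14$;
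\item $\kappa$ with $0<\kappa<\min\{\epsilon,\,\eta s-1\}$;
\item $q\in(0,1/2)$ with $\epsilon(1-q)>6cq$, and an integer $N$ with $(1-q^{J+1})^N<\epsilon/2$;
\item a large integer $L$, then a large integer $M$, and finally a large real $r$.
\end{itemize}
Set $\theta=1-r^{-2Y}$, $P=L+\lceil\sqrt L\,\rceil$, and $t_k=\lceil(1-q^k)L\rceil$. Set $e_0=2c$ and $e_k=c-(k-1)\epsilon$ for $1\le k\le J+1$, so that $e_{J+1}=-1$.

\para{The process} The nodes are divided into \emph{groups}, and our schedules are uniform within each group. From now on $i$ and $j$ denote groups, and $p_i$ is the mass of group $i$. A \emph{fractional set} with rational fractions $(A_i)$ and rate $\pi$ stands for all the sets that contain exactly a fraction $A_i$ of each group $i$, with the rate shared equally among them. We take the group size to be a common denominator of all fractions used. A fractional set adds $A_i\pi\,w(\sum_jA_jp_j)$ to the marginal value of every node of group $i$, so uniformity within groups is preserved. The rates can be scaled into $(0,1]$ at the end.

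There is one \emph{hub} group, and there are $M$ \emph{units} indexed modulo $M$. Each unit is an ordered list of groups
\[
C_0,\ \dots,\ C_N,\ H_J,\ \dots,\ H_1,\ H_0.
\]
We call $H_0$ the \emph{filler} and all the others \emph{runners}. The runners $C_j$ are also called \emph{clocks}. Write $\langle g\rangle=1/\lceil r^g\rceil$. The process has the following fractional sets.
\begin{enumerate}
\item Half of the hub, with rate $1$.
\item For each group $i$ in a unit, a set of rate $r^{hY}$. It contains a fraction $\langle\epsilon\rangle$ of each group after $i$ in that unit. Its fraction of $i$ is $\langle\epsilon\rangle$ if $i\in\{C_0,\dots,C_{N-1}\}$ and $1/2$ otherwise. It contains all remaining groups entirely, including the hub.
\item For each group $i$ in a unit, a fraction $\langle Y-1\rangle$ of $i$, with rate $r^{b_i-1-3Y}$. The parameter $b_i\in[-\kappa,\kappa]$ depends only on the position of $i$ in its unit. It is $0$ for the filler and will be chosen later for the runners.
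\item For each unit $\nu$, its \emph{reservoir}, with rate $r^{s-3Y}$. Its members are the groups $H_k$ of unit $\nu$, with \emph{efficiency} $e_k$, and the runners of unit $\nu-1$, with efficiency $0$. It contains a fraction $\langle Y-e\rangle$ of a member of efficiency $e$.
\end{enumerate}

\para{The limit dynamics} Define the \emph{level} $y_i$ of a group in a unit by $p_i/p_{\rm hub}=r^{y_i-Y}$. Let $X_\nu$ be the maximum of $0$ and the values $y_i+e$ over the members of reservoir $\nu$. Up to constant factors, $w(x)$ equals $z^h/(1-\theta+x)^2$. Substituting and taking logarithms to base $r$, we see that, uniformly while all levels are at most $2$, iteration~\eqref{eq:it} reads
\begin{equation}\label{eq:trop}
y_i^+=y_i+\eta(\omega_i-\omega_*)+O(1/\ln r).
\end{equation}
Here $\omega_*=\max\{0,\,h\max_jy_j\}$, and $\omega_i$ is the largest of the following terms:
\begin{enumerate}
\item[(a)] $hy_j$ for $j$ in another unit, for $j$ after $i$ in its unit, and for $j=i$ unless $i\in\{C_0,\dots,C_{N-1}\}$; also $hy_j-\epsilon$ for every $j$ in the unit of $i$;
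\item[(b)] $b_i-2\max\{0,\,y_i+1\}$;
\item[(c)] $s+e-2X_\nu$, if $i$ is a member of reservoir $\nu$ with efficiency $e$.
\end{enumerate}
The \emph{limit dynamics} is~\eqref{eq:trop} without the error term. In it no level rises by more than $3c\eta$ in one step.

\para{A round} Let $d(t)=(t/(L-\frac12))^N$, let $\Delta$ be the forward difference, and put $d_j=\sum_{k=0}^j\alpha^{-k}\Delta^kd$. Then
\begin{equation}\label{eq:clock}
\Delta d_j=\alpha(d_{j+1}-d),\qquad d_{N+1}=d_N.
\end{equation}
On $[0,L]$ we have $d=d_0\le\dots\le d_N\le d+O(1/L)$ and $\Delta d_N=O(1/L)$. Also $d_N(t)\le\epsilon$ for $0\le t\le t_{J+1}$. The \emph{planned level} of $C_j$ at time $t$ is $1-d_j(t)$. That of $H_k$, for $k\ge1$ and $t\le t_k$, is
\[
1-d_N(t)-\frac{\epsilon}{2h}(1+\alpha)^{t-t_k}.
\]
The \emph{target} of a runner is its planned level at time $0$, which lies in $[0,1]$.

Let $\mathcal{K}$ be the following box of levels and parameters $b_i\in[-\kappa,\kappa]$. The runners of unit $0$ are at their targets. Those of unit $\nu\in\{1,\dots,M-1\}$ lie in $[-4\nu P,-\kappa]$. The filler of unit $1$ lies in $[\ell-\eta\epsilon L-1,-\kappa]$, and all other fillers lie in $[\ell,-\kappa]$.

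Define a map $G_r$ on $\mathcal{K}$ as follows.
\begin{enumerate}
\item Run $P$ iterations. After each one except the last, \emph{cap} the runners of unit $M-1$, replacing $y_i$ by $\min\{y_i,-\kappa\}$.
\item For each of these runners, let $\xi_i$ be its final level minus its target. Reset it to its target, and replace $b_i$ by the point of $[-\kappa,\kappa]$ nearest to $b_i-\xi_i$.
\item Rename each unit $\nu$ as $\nu+1$.
\end{enumerate}
Define $G_\infty$ in the same way from the limit dynamics. We will find a fixed point of $G_r$ at which the caps and resets have no effect.

\begin{lemma}\label{lem:round}
$G_\infty$ maps $\mathcal{K}$ into itself, and all levels that are not reset land in the interiors of their intervals. During the round, $X_\nu\ge\ell+2c$ for $2\le\nu\le M-1$, and $X_0=0$ at times $t_{J+1}\le t<P$.
\end{lemma}
\begin{proof}
We begin with an observation. Suppose that each reservoir containing $i$ satisfies
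\begin{equation}\label{eq:full}
X_\nu+\omega_*\ge s+\epsilon.
\end{equation}
If $\omega_i\ge\omega_*$ and $\omega_i$ is attained by a term of type (b) or (c), then $y_i^+\le-\epsilon$. Indeed, type (b) forces $y_i\le-1+\kappa/2$ and gives a rise of at most $\kappa$. For type (c), $y_i\le X_\nu-e$ and $\eta\le1$ give $y_i^+\le s-X_\nu-\omega_*$. Terms of type (a) never exceed $\omega_*$. So under~\eqref{eq:full} a level that is at most $-\kappa$ remains so.

\emph{The first $L$ steps.} We prove the following for $t\le L$, by induction on $t$.
\begin{enumerate}
\item[(i)] Outside unit $0$, all levels are nondecreasing and at most $-\kappa$.
\item[(ii)] $X_1\ge c$ if $t\ge L/2$.
\item[(iii)] In unit $0$ the clocks are at their planned levels, and so is $H_k$ if $k\ge1$ and $t\le t_k$. For $0\le k\le J$, the level of $H_k$ is at most $1-d_N(t)-\epsilon/(2h)$ if $t_k\le t\le t_{k+1}$, and at most $-3c$ if $t\ge t_{k+1}$.
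\end{enumerate}
These hold at time $0$. Assume them up to a time $t<L$. Then $\omega_*=hE$, where $E=1-d(t)>0$.

For (i), every group outside unit $0$ has $\omega_i\ge\omega_*$, so it does not fall. The fillers give $X_\nu\ge\ell+2c>c$ for $\nu\ge2$, so these reservoirs satisfy~\eqref{eq:full}. So does reservoir $1$: for $t\ge L/2$ use (ii), and before that $X_1+\omega_*\ge cE\ge c(1-\epsilon)$. The only members of reservoir $0$ outside unit $0$ are capped. This proves (i).

For (ii), consider the filler of a unit $\nu\ge1$, at level $y$. The other members of its reservoir have $y_i+e\le c$, so $X_\nu\le\max\{c,\,y+2c\}$. Thus its term of type (c) is
\begin{equation}\label{eq:filler}
\text{at least } s>h+\tfrac12\ \text{ if } y\le-c,\qquad\text{and at least }\tfrac12\ \text{ if } y\le\ell+\tfrac14.
\end{equation}
So the filler of unit $1$ rises by at least $\eta/2$ per step until it passes $-c$. This takes at most $2\epsilon L+O(1)<L/2$ steps, which proves (ii).

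For (iii), first let $t_k\le t<t_{k+1}$ with $k\le J$. Then $X_0\ge e_{k+1}+1-2\epsilon$. This follows from the level of $H_{k+1}$ if $k<J$, and from $X_0\ge0$ if $k=J$. For the clocks and for $H_k,\dots,H_J$, every term of type (b) or (c) is therefore at most
\[
s-1+5\epsilon\le h(1-\epsilon)-\epsilon\le\omega_*-\epsilon,
\]
where for reservoir $1$ we used $X_1\ge E\ge1-\epsilon$. If instead $t\ge t_{J+1}$, the terms of types (b) and (c) of the clocks are at most $-1$. In both cases type (a) determines the motion of the groups just named.

The groups that follow their plans have levels that are nonincreasing along the list. These levels are at least those of all other groups, and they exceed $E-\epsilon/h$. Here we use that planned levels are at least $-O(1/L)>-\kappa$. Hence $C_j$ with $j<N$ moves by $\alpha(y_{C_{j+1}}-E)$, and each of the others moves by $\alpha(y_i-E)$. By~\eqref{eq:clock} they all keep to their plans.

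For $t_k\le t<t_{k+1}$ the group $H_k$ has $\omega_i\le\omega_*-\epsilon/2$. It falls by at least $\eta\epsilon/2$ per step, which is faster than $d_N$ grows. By time $t_{k+1}$ it has fallen by at least $\frac12\eta\epsilon q^k(1-q)L-O(1)$. In the rest of the round it rises by at most $3c\eta(q^{k+1}L+\sqrt L+1)$. By the choice of $q$, it stays below $-3c$ from time $t_{k+1}$ to time $P$. This proves (iii) and the claim about $X_0$.

The number of steps in $[L/2,L)$ with $\omega_*\le1/4$ tends to infinity with $L$. By~\eqref{eq:filler}, all fillers outside unit $0$ are therefore strictly above $\ell$ at time $L$.

\emph{The remaining steps.} At time $L$ all levels are negative, since $d(L)\ge1+1/(2L)$. While this is so, $\omega_*=0$ and all terms of type (a) are negative. By term (b), a filler at level at most $-1$ does not fall, and one above $-1$ lands at $-4/3$ or higher, as $\eta\le2/3$. So the fillers outside unit $0$ stay above $\ell$, and~\eqref{eq:full} holds for all $\nu\ge1$. By the initial observation, each uncapped level outside unit $0$ is strictly below $-\kappa$ after every such step.

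Let $m$ be the highest clock level in unit $0$. These clocks have terms of type (c) at most $-1$. While $-\kappa\le m<0$ we therefore have $m^+\le\max\{(1+\alpha)m,\ m-\eta/2,\ -\epsilon\}$. So $m<-\kappa$ after $O(\log L)$ steps, and it remains so by the observation. In particular all levels are negative at times $L\le t<P$.

Finally, no runner falls by more than $3$ in a step. The filler of unit $0$ falls by at most $\eta\epsilon$ in each of the first $L$ steps and does not fall afterwards. This gives the remaining lower bounds, strictly.
\end{proof}

\begin{lemma}\label{lem:fix}
At every fixed point of $G_\infty$ we have $|b_i|<\kappa$ for all $i$, and the runners of unit $M-1$ stay strictly below the cap until the last step.
\end{lemma}
\begin{proof}
At a fixed point we can follow a runner $i$ from round to round as its unit is renamed $0,1,\dots,M-1$. In rounds $2,\dots,M-2$ its reservoirs have $X_\nu\ge\ell+2c$, so its terms of type (c) are at most $s+c-2(\ell+2c)=1-c\le-1$. In round $M-1$ its level never decreases. From time $t_{J+1}$ of that round it has $\omega_i\ge s$, so it rises by at least $\eta/2$ per step unless it is capped. In the last step it rises by exactly $\eta s$.

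Suppose $b_i=-\kappa$. In each of the rounds $2,\dots,M-2$ the runner never rises, and in the last step it falls by at least $\eta\kappa$. It ends round $M-1$ below $3cP-(M-3)\eta\kappa$, which is negative for large $M$. So $\xi_i<0$ and $G_\infty$ increases $b_i$, a contradiction.

Suppose $b_i=\kappa$. In rounds $2,\dots,M-2$ the runner does not fall in the first $L$ steps. In each later step it rises by at least $\eta\kappa$ if its level is at most $-1$, and otherwise it lands above $-2$. It starts round $2$ at $-8P$ or higher, so for large $M$ it starts round $M-1$ above $-2$. It then reaches the cap, and ends the round at $\eta s-\kappa>1$. So $\xi_i>0$ and $G_\infty$ decreases $b_i$, again a contradiction.

Hence $|b_i|<\kappa$, which forces $\xi_i=0$. Before the last step of round $M-1$ the level is then at most $1-\eta s<-\kappa$, and it was no higher earlier in that round.
\end{proof}

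\begin{proof}[Proof of Thm.~\ref{thm:cycle}]
In a round of the limit dynamics all levels are at most $\eta s<2$. By~\eqref{eq:trop}, the continuous maps $G_r$ converge to $G_\infty$ uniformly on $\mathcal{K}$, and so do all intermediate levels. By Lemma~\ref{lem:round}, $G_r$ maps $\mathcal{K}$ into itself for large $r$, so it has a fixed point by Brouwer's theorem.

Every limit of such fixed points as $r\to\infty$ is fixed by $G_\infty$. So the strict inequalities of Lemma~\ref{lem:fix} hold at the fixed points of $G_r$ for all large $r$. At such a point the cap never acts and all $\xi_i$ are zero. Thus $P$ unmodified iterations rotate the units by one position. The process is invariant under this rotation, so the orbit returns after $MP$ iterations. It is not constant, since a clock visits both positive and negative levels.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The second statement follows from Thm.~\ref{thm:local} and~\eqref{eq:Lam}. For the first, Thm.~\ref{thm:global} covers $\eta\le1/c$, Thm.~\ref{thm:cycle} excludes $1/c<\eta\le2/(c+1)$, and the second statement excludes all larger $\eta$.
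\end{proof}

\section{Results for the Original Algorithm}\label{sec:orig}
We now specialize to the exponent used by \alg.

\begin{theorem}\label{thm:orig}
Let $\eta=1$.
\begin{enumerate}
\item For $c=1$ this exponent is globally safe for every $\theta$.
\item For $c=2$ it is locally safe if $\theta<4/5$, and not locally safe if $\theta>4/5$. It is globally safe if $\theta\le16/25$.
\item Let $c\ge3$, let $\theta$ be arbitrary, and let $\F=\{S,V\setminus S\}$. From every positive start that is not optimal, $p^{(t)}(S)$ tends to $0$ along one parity of $t$ and to $1$ along the other. In particular, $\limsup_t\cost(p^{(t)})=\max_p\cost(p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement is part of Thm.~\ref{thm:global}.

For the third, $x=p(S)$ evolves as in~\eqref{eq:two}, and $\psi'<2-c\le-1$ everywhere. So $\psi$ has a unique fixed point, and every other orbit changes sides at each step while its distance from that point strictly increases. By continuity this distance cannot have a finite limit. The cost is convex in $x$, so its maximum is at $x=0$ or $x=1$.

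Now let $c=2$. With $v=\theta xz\in[0,\theta/4]$, direct calculation gives
\[
\lambda(x)+\lambda(z)=1+\frac{4v(1-v)}{(1+v)^2-\theta}
=2-\frac{5(v-\frac15)^2+\frac45-\theta}{(1+v)^2-\theta}.
\]
So $\Lambda<2$ if $\theta<4/5$. If $\theta>4/5$, the value $v=1/5$ is attained and $\Lambda>2$. The local claims follow from Thm.~\ref{thm:local}.

Finally let $\theta\le16/25$. Put $Z=\E W$, $g=W/Z=p^+/p$, $\chi^2=\Var(g)$, and $m_S=\pi(S)w(p(S))/Z$. Then $g=\sum_Sm_S\one_S$ and $m_V=0$. For $S\ne V$ write $x=p(S)$, $y=p^+(S)$, $\zeta=1-y$, and $\delta=y-x$. Then
\[
\frac{f(y)-f(x)}{w(x)}=-\delta+\frac{\delta^2}{2z}\Bigl[1+\frac{\theta(z+\zeta)^2}{1-\theta\zeta^2}\Bigr].
\]
We claim that the bracket is at most $\frac45+(\frac x5+\beta z)/y$ for an absolute constant $\beta\in(0,1)$. The bracket increases with $\theta$ and is convex in $z$, so it suffices to check $\theta=16/25$ and $z\in\{0,1\}$. For $z=0$ the claim reduces to $(8\zeta-5)^2\ge0$. For $z=1$, by compactness, it reduces to $20-55\zeta+16\zeta^2+64\zeta^3>0$ on $[0,1]$. This holds because $64\zeta^3\ge48\zeta-16$ and $16\zeta^2-7\zeta+4>0$.

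We have $\sum m_Sx=1$ and $\sum m_S\delta=\chi^2$. The Cauchy--Schwarz inequality gives $\delta^2\le xz\chi^2$ and $x^2/y\le\E[\one_S/g]$, so $\sum m_Sx^2/y\le1$. It follows that each of
\[
\sum m_S\frac{\delta^2}z,\qquad\sum m_S\frac{x\delta^2}{yz},\qquad\sum m_S\frac{\delta^2}y=\sum m_S\Bigl(\delta-x+\frac{x^2}y\Bigr)
\]
is at most $\chi^2$. Hence $\cost(p)-\cost(p^+)\ge\frac{1-\beta}2Z\chi^2$. For each $S\ne V$ we also have $Z\chi^2\ge\pi(S)w(x)\delta^2/z\ge2\theta\pi(S)\delta^2$. So $\delta\to0$ along every orbit, and Lemma~\ref{lem:limit} and Thm.~\ref{thm:local} give convergence.
\end{proof}

\para{An example from the cascade model} In the experiments of~\cite{MRU}, a node of out-degree in $[100,500)$ starts a rumor with probability $0.01$, nodes of smaller out-degree start none, and an edge into $v$ transmits with probability $1/\deg^-(v)$. Take two disjoint stars with $100$ and $101$ leaves. Every rumor covers exactly one star, so $\F$ consists of two complementary sets with equal rates. An optimal schedule gives each star mass $1/2$, while the uniform schedule gives the smaller one $101/203$. By Thm.~\ref{thm:orig}, with $c=3$ or $c=5$ \alg{} moves away from this nearly optimal start, and in the limit it ignores each star in turn. With exponent $1/c$ it converges.

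\section{Conclusions}\label{sec:concl}
An observer with $c$ probes should take the $c$-th root of the multiplier in \alg. The cost then never increases and the schedules converge to an optimum on every instance. No larger fixed exponent always converges, even though exponents up to $2/(c+1)$ always work near the optimum.

Our local threshold is exact for each $\theta$, apart from the borderline case $\eta\Lambda=2$. The global threshold is exact over all $\theta$, and we have not determined it for a fixed $\theta$. In particular, global convergence of \alg{} for $c=2$ and $16/25<\theta\le4/5$ remains open. The orbits of Thm.~\ref{thm:cycle} use very large processes and a nonuniform start, and it would be useful to know how small such examples can be.

\end{document}
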